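# Tight Margin Bounds for Voting Classifiers with Conditionally Independent Voters

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how dependence between the base hypotheses affects the margin-based generalization error of voting classifiers. If the hypotheses err independently, the factor $1/\theta^2$ under the square root of the optimal distribution-free bound drops to $1/\theta$, and its two extra logarithmic factors disappear. More generally, for hypotheses that err independently given a latent variable with $m$ values, we obtain upper and lower bounds that match in their joint dependence on $m$, the size of the hypothesis set, the margin, the empirical margin loss and the number of samples.

## 1 Introduction

There are two classical explanations for the accuracy of weighted majority votes. The first goes back to Condorcet and assumes that the voters make their mistakes independently. The second is margin theory, which assumes nothing about the voters and allows the weights to be fitted to the data in any way. We ask what margin theory gives when Condorcet's assumption holds, and how much dependence it takes to destroy the gain.

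Let $\mathcal H\subseteq\{-1,+1\}^{\mathcal X}$ be finite with $|\mathcal H|\ge2$, and let $\mathcal C(\mathcal H)$ be the set of convex combinations $f=\sum_h a_hh$. For a distribution $\mathcal D$ over $\mathcal X\times\{-1,+1\}$ and a sample $S\sim\mathcal D^n$, the error and the empirical margin loss are
$$\mathcal L_{\mathcal D}(f)=\Pr_{(x,y)\sim\mathcal D}[yf(x)\le0],\qquad \mathcal L_S^\theta(f)=\Pr_{(x,y)\sim S}[yf(x)\le\theta].$$
Throughout, we abbreviate
$$d=\ln|\mathcal H|,\qquad \Lambda=d/\theta^2 .$$

Schapire, Freund, Bartlett and Lee [SFBL98] first bounded the error in terms of the margin loss, and Breiman [Bre99] and Gao and Zhou [GZ13] sharpened their result. The strongest bound is due to Larsen and Schalburg [LS25]. With probability $1-\delta$, for all $f\in\mathcal C(\mathcal H)$ and all $\theta$ with $n>e\Lambda$, and writing $\tau=\mathcal L_S^\theta(f)$,
$$\mathcal L_{\mathcal D}(f)\le\tau+c\left(\sqrt{\tau\cdot\frac{\Lambda\ln(e/\tau)+\ln(e/\delta)}{n}}+\frac{\Lambda\ln(n/\Lambda)+\ln(e/\delta)}{n}\right).\tag{1}$$
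This matches the lower bounds of [GKL+19, GKL20]. Those lower bounds are free to make the base hypotheses strongly dependent, so they do not say whether (1) is tight for independent voters.

### Our Contribution

The *vote vector* of an example $(x,y)$ is $z=(yh(x))_{h\in\mathcal H}$. It records which hypotheses are right. We say that $\mathcal D$ has *order at most $m$* if the coordinates of $z$ are independent given a latent variable with at most $m$ values.

Order 1 is Condorcet's setting with arbitrary individual accuracies. Hypotheses that are independent given the label, as in the naive Bayes and Dawid–Skene [DS79] models, give order at most 2. Every distribution has order at most $2^{|\mathcal H|}$. The latent variable is never observed.

**Theorem 1.** *There is a constant $c>0$ with the following property. Let $\mathcal D$ have order at most $m$ and let $0<\delta<1$. With probability at least $1-\delta$ over $S\sim\mathcal D^n$, every $f\in\mathcal C(\mathcal H)$ and $\theta\in(0,1]$ satisfy, with $\tau=\mathcal L_S^\theta(f)$,*
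$$\mathcal L_{\mathcal D}(f)\le\tau+c\left(\sqrt{\tau\cdot\frac{K+\ln(e/\delta)}{n}}+\frac{K+\Lambda+\ln(e/\delta)}{n}\right),\tag{2}$$
*where*
$$K=K_m:=\frac d\theta+\Lambda\ln\Big(1+\frac m\Lambda\Big).$$

There are three regimes.

| Order | $K_m$, up to constants |
|---|---|
| $m\le d/\theta$ | $d/\theta$ |
| $d/\theta\le m\le\Lambda$ | $m$ |
| $m\ge\Lambda$ | $\Lambda\ln(1+m/\Lambda)$ |

For independent voters and constant $\tau$, a gap of $\alpha$ thus requires $O\big(d/(\theta\alpha^2)+d/(\theta^2\alpha)\big)$ samples, compared with $\Theta\big(d/(\theta^2\alpha^2)\big)$ in general. For $m\le\Lambda$, every classifier with zero margin loss has error $O((\Lambda+\ln(e/\delta))/n)$, with no factor $\ln n$.

Each term of the tradeoff is necessary.

**Theorem 2.** *There is a constant $c>0$ with the following property. Let $N\ge1/c$, $N^{-1/10}\le\theta\le c$, $0\le\tau\le c$ and $n\ge\Lambda/c$, where $d=\ln N$. Let $m\ge1$ satisfy $\min\{m,n\}\le\exp(N^{1/10})$, and put $m^*=\min\{m,n,\Lambda/\tau\}$. There are a set $\mathcal H$ of size $N$ and a distribution of order at most $m$ such that, with probability at least $1/2$, some $f\in\mathcal C(\mathcal H)$ has $\mathcal L_S^\theta(f)\le\tau$ and*
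$$\mathcal L_{\mathcal D}(f)\ge\tau+c\left(\sqrt{\frac{\tau K_{m^*}}{n}}+\frac{K_{m^*}+\Lambda}{n}\right).$$

If $m^*=m$, this matches Theorem 1. Otherwise $K_{m^*}$ is of order $\Lambda\ln\min\{1/\tau,n/\Lambda\}$, and it matches (1). To see this, use $\ln(n/\Lambda)\le\ln(1/\tau)+\sqrt{\tau n/\Lambda}$ when $\tau\ge\Lambda/n$, and the monotonicity of $\tau\ln(e/\tau)$ otherwise. So in the range of Theorem 2, at constant confidence, the smaller of (1) and (2) is tight for every order $m$.

The improvement also survives strong correlations caused by a continuous latent variable $\xi$, such as the difficulty of an example.

**Theorem 3.** *The conclusion of Theorem 1 also holds in the following two models.*

1. *The coordinates of $z$ are independent given $\xi\in\mathbb R$, and each $\Pr[z_h=1\mid\xi]$ is monotone in $\xi$. Here $K=d/\theta$.*
2. *$z_h=\operatorname{sign}(\langle v_h,\xi\rangle+u_h)$, where $r\ge2$, the $v_h\in\mathbb R^r$ are fixed, and $\xi\in\mathbb R^r$ and the $u_h$ are independent with arbitrary laws. Here $K=d\,\theta^{-2r/(r+1)}$, and $c$ depends on $r$.*

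The first part is tight by Theorem 2 with $m=1$. We do not claim that the second is. All our upper bounds hold for signed weights with $\sum_h|a_h|\le1$, so negated hypotheses may be used too.

Section 2 explains the ideas, and Section 3 proves the upper bounds from a few lemmas. These are proved in Sections 5–7 and the appendix. Section 8 proves Theorem 2.

### Other Related Work

The closest distribution-specific result is the Moreau envelope bound of Zhou, Koehler, Sur, Sutherland and Srebro [ZKS+22]. For linear predictors on Gaussian features, they bound a smoothed test loss by the training loss, a low-dimensional deviation, and a complexity term of order $1/n$. Our bound has a similar shape, and we also use quadratic envelopes. Their proof rests on Gaussian comparison, which is unavailable for Boolean voters. The term $d/\theta$ in our bound is caused by discreteness.

Other distribution-specific analyses treat Euclidean margins with independent sub-Gaussian features [SST13], or the maximum $\ell_1$-margin classifier on Gaussian data [SDY22]. For independent Boolean voters, Berend and Kontorovich [BK15] analyze particular weighting rules, whereas we bound all weightings at once.

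Without distributional assumptions, the logarithmic factor in the error of AdaBoost is unavoidable [HLR23], and Høgsgaard [Høg26] recently proved a matching upper bound for VC classes. Given a weak learner, AdaBoost reaches zero margin loss at a margin proportional to the advantage. Our results therefore remove this factor for finite $\mathcal H$ when the order is at most $\Lambda$, and in both models of Theorem 3.

## 2 Proof Overview

This section is informal and ignores $\delta$.

### What the Distribution-Free Proof Discards

The proof in [LS25] replaces $f$ by an average of independently drawn hypotheses and adds two correction terms. In effect, it passes through a function of the margin that equals 1 below 0 and equals 0 above $\theta$. It takes no credit for the probability mass with margin in $(0,\theta]$, and in the worst case there is none.

For independent voters, this band is hard to keep empty. Suppose all voters are fair coins and we average the $k$ that look best on the sample. The training error falls by about $\sqrt{kd/n}$. If $k<1/\theta$, the lattice of possible margins skips the band. If $1/\theta\ll k\le1/\theta^2$, the band has mass about $\theta\sqrt k$, which outweighs the gain once $n\gg\Lambda$. This suggests that only the $O(1/\theta)$ heaviest voters should appear under the square root.

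### Replacing One Block at a Time

We split the weights into a heavy head and a light tail, as is common for Boolean halfspaces [Ser07]. We then cut the tail into blocks of doubling size. Starting with the lightest block, we replace the votes on the training set by fresh ones.

Consider a block of $k$ voters with weights at most $w$. Up to an additive $O(w)$, its sum is an $O(w\sqrt k)$-Lipschitz function of a Gaussian, whatever the accuracies of the voters. This yields an exponential inequality with no variance term, in exchange for slightly deforming the loss. The inequality holds at parameter $\lambda\approx\theta^2/w$.

A union bound over the choices of this block and all heavier ones then costs $kd/\lambda\approx kw\Lambda$ training points. The products $kw$ sum to $O(1)$ over the blocks, so the whole tail costs $O(\Lambda)$ points.

### The Latent Variable

Fresh votes must be drawn conditionally on each example's latent value. We draw them using the same noise for all examples. The blocks already replaced then act as a function of the latent variable alone. The covering numbers of these functions determine $K$.

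## 3 Main Proof

### 3.1 Preliminaries

We write $\lesssim$ and $\asymp$ for comparisons up to universal constants, and put $N=|\mathcal H|$. We identify $f$ with the linear function $f(z)=\langle a,z\rangle$, where $\|a\|_1\le1$. Thus $f(z)$ is the margin, and from now on $x$ and $y$ denote real numbers.

In all our models we can write $z=z(\xi,u)$, where $\xi$ and the coordinates of $u=(u_h)$ are independent and $z_h$ depends only on $(\xi,u_h)$. For Theorem 1 and the first part of Theorem 3, take $u_h$ uniform in $[0,1]$ and set $z_h=1$ exactly when $u_h\le\Pr[z_h=1\mid\xi]$.

Both losses depend only on vote vectors. We may therefore assume that the training vectors $z_1,\dots,z_n$ are generated in this way, with latent values $\xi_1,\dots,\xi_n$. Below, $u$ denotes a noise vector independent of the sample.

#### Statement Reduction

Fix $\theta$, and put $\varepsilon=\theta/13$ and $\varepsilon_j=2^{-j/2}\varepsilon$. For fixed $u$, let
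$$\mathcal G(u)=\{\xi\mapsto\langle a,z(\xi,u)\rangle:\|a\|_1\le1\}.$$
We say that the model has *latent entropy at most $Q$* if, for all $u$ and $j\ge0$, the class $\mathcal G(u)$ has an $\varepsilon_j$-cover $\mathcal T_j(u)$ in the supremum norm with at most $\exp(2^jQ)$ elements, listed measurably in $u$.

**Lemma 4.** *Let $\kappa\ge d/\theta+\ln(e/\delta)$ and let the latent entropy be at most $Q$. Assume that either*

- *(i) $Q\le\kappa$, or*
- *(ii) $\xi$ takes $m\le\kappa$ values and $Q\le\sqrt{\kappa\Lambda}$.*

*Then, for a universal constant $c$, with probability at least $1-\delta$ every $f$ satisfies*
$$\sqrt{n\mathcal L_{\mathcal D}(f)}\le\sqrt{n\mathcal L_S^\theta(f)+c(\kappa+\Lambda)}+\sqrt{c\kappa}.$$

**Claim 5.** *If $\xi$ takes $m$ values, one may take $Q\lesssim\Lambda\ln(1+m/\Lambda)$ for $m\ge\Lambda$, and $Q\lesssim\sqrt{m\Lambda}$ for $m\le\Lambda$. In the two models of Theorem 3, one may take $Q\lesssim d/\theta$ and $Q\le c_rd\,\theta^{-2r/(r+1)}$, respectively.*

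The claim uses standard covering arguments and is proved in Appendix A.

To deduce Theorems 1 and 3 for a fixed $\theta$, let $\kappa$ be a large constant times $K+\ln(e/\delta)$. In Theorem 1 with $m\le\Lambda$ we have $m\le2K_m$, so (ii) holds. In all other cases (i) holds. Squaring the conclusion of Lemma 4 gives (2).

Now apply this to $\theta=1,\frac12,\frac14,\dots$ with failure probabilities $\delta\theta/2$. The extra term $\ln(2/\theta)\lesssim d/\theta$ is absorbed in $K$. Rounding any other $\theta$ down to a power of two does not increase the margin loss, and it increases $K$ and $\Lambda$ by a factor of at most 4. It remains to prove Lemma 4.

#### Splitting into Blocks

Round all weights towards zero to multiples of $1/M$, where $M=\lceil N/\varepsilon\rceil$. No margin changes by more than $\varepsilon$. It therefore suffices to prove, for all rounded $f$, that
$$\sqrt{n\Pr[f(z)\le\varepsilon]}\le\sqrt{|\{i:f(z_i)\le12\varepsilon\}|+c(\kappa+\Lambda)}+\sqrt{c\kappa}.\tag{3}$$
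Define
$$k_0=\lceil260\kappa/d\rceil,\qquad k_1=k_0+\lceil\sqrt{k_0}/\theta\rceil,\qquad k_j=2^{j-1}k_1\quad(j\ge2).$$
Then $k_0\ge20/\varepsilon$, $k_0d\asymp\kappa$ and $k_1d\asymp\kappa+\sqrt{\kappa\Lambda}$. Under either (i) or (ii), this gives $2^jQ\lesssim k_jd$ for $j\ge1$.

Sort the nonzero weights by decreasing absolute value, breaking ties by a fixed order on $\mathcal H$. Block 0 consists of the first $k_0$ voters. Block $j\ge1$ consists of those with ranks in $(k_{j-1},k_j]$. Let $f_j$ be the part of $f$ in block $j$, and define $f_{\le j}$ and $f_{>j}$ accordingly. Let $J\ge1$ be minimal with $f_{>J}=0$.

The prefix $f_{\le j}$ lies in the set $\mathcal F_j$ of rounded classifiers with at most $k_j$ nonzero weights. Choosing the signed voters and then the weights, and using $M/k_j\le N$, gives
$$|\mathcal F_j|\le(2N)^{k_j}\binom{M+k_j}{k_j},\qquad\text{so}\qquad\ln|\mathcal F_j|\lesssim k_jd.\tag{4}$$

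For $2\le j\le J$, let $w_j$ be twice the largest absolute weight in block $j$. Then $w_j\le2/k_{j-1}$. For $j\ge3$, block $j-1$ has $k_{j-1}/2$ voters, so $k_{j-1}w_j$ is at most four times its total absolute weight. Hence
$$\sum_{j\ge2}w_j\le\frac4{k_1}\le\frac\varepsilon5,\qquad\sum_{j\ge2}k_{j-1}w_j\le6.\tag{5}$$

### 3.2 Proof

Call $V$ a *$(w,\sigma)$-sum*, where $0<w\le\sigma$, if it is a finite sum of independent, finitely supported variables whose ranges have lengths $\ell_h\le w$ with $\sum_h\ell_h^2\le\sigma^2$. For $T>0$, define the nonincreasing function
$$g_T(x)=\min\{1,(-x)_+^2/T\}.$$

**Lemma 6.** *Let $V$ be a $(w,\sigma)$-sum and let $x\in\mathbb R$.*

*(a) If $0<T<T'$ and $\lambda=(T'-T)/(3136\sigma^2)$, then*
$$\mathbb E\exp\big(-\lambda g_T(x+V)\big)\le\exp\big(-\lambda\,\mathbb E g_{T'}(x+5w+V)\big).$$
*(b) If $s\ge10w$ and $\lambda=1-e^{-s/(112\sigma)}$, then*
$$\mathbb E\exp\big(-\lambda\mathbf 1\{V\le x\}\big)\le\exp\big(-\lambda\Pr[V\le x-s]\big).$$

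We attach a loss $\psi_j$ to each block. Put $s_1=7\varepsilon$ and $T_1=\varepsilon^2$, and for $2\le j\le J$ put
$$s_j=s_{j-1}+2\varepsilon_j+5w_j,\qquad T_j=T_{j-1}-\varepsilon^2k_{j-1}w_j/8.$$
By (5) and $\sum_{j\ge2}\varepsilon_j\le2\varepsilon$, we have $T_j>0$ and $s_j\le12\varepsilon$. Define
$$\psi_0(x)=\mathbf 1\{x\le3\varepsilon\},\qquad\psi_1(x)=\mathbf 1\{x\le6\varepsilon\},\qquad\psi_j(x)=g_{T_j}(x-s_j)\quad(j\ge2).$$

Fix a latent value $\xi$ and let $V=f_j(z(\xi,u))$. We claim that, for all real $x$,
$$\mathbb E\exp\big(-\lambda_j\psi_j(x+2\varepsilon_j+V)\big)\le\exp\big(-\lambda_j\,\mathbb E\psi_{j-1}(x+V)\big),\tag{6}$$
with parameters satisfying
$$1/\lambda_1\lesssim1+\sqrt{\Lambda/\kappa},\qquad1/\lambda_j\lesssim w_j/\theta^2\quad(j\ge2).\tag{7}$$
For $j=1$, all weights in the block are at most $1/k_0$ in absolute value, so $V$ is a $(2/k_0,2/\sqrt{k_0})$-sum. Apply Lemma 6(b) with $s=\varepsilon$ at the threshold $4\varepsilon-x$. For $j\ge2$, $V$ is a $(w_j,w_j\sqrt{k_{j-1}})$-sum. Apply Lemma 6(a) with $T=T_j$ and $T'=T_{j-1}$, using $\psi_1(x)\le g_{T_1}(x-s_1)$ when $j=2$.

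Note that $\lambda_j$, $\psi_{j-1}$ and $\psi_j$ are determined by the prefix $f_{\le j}$. This is what allows a union bound over prefixes.

Define the hybrid losses
$$A_j(f)=\mathbb E_u\sum_{i=1}^n\psi_j\big(f_{\le j}(z_i)+f_{>j}(z(\xi_i,u))\big).$$
The last one uses only the true training votes, so $A_J(f)\le|\{i:f(z_i)\le12\varepsilon\}|$.

**Lemma 7.** *With probability at least $1-\delta/2$, all rounded $f$ and all $1\le j\le J$ satisfy*
$$A_{j-1}(f)-A_j(f)\lesssim k_jd/\lambda_j.$$

**Lemma 8.** *With probability at least $1-\delta/2$, all rounded $f$ satisfy*
$$\sqrt{n\Pr[f(z)\le\varepsilon]}\le\sqrt{A_0(f)}+\sqrt{c\kappa}.$$

Summing Lemma 7 over $j$ and using (5) and (7) gives
$$A_0(f)-A_J(f)\lesssim\big(\kappa+\sqrt{\kappa\Lambda}\big)\big(1+\sqrt{\Lambda/\kappa}\big)+\Lambda\sum_{j\ge2}k_jw_j\lesssim\kappa+\Lambda.$$
Together with Lemma 8, this proves (3), and hence Theorems 1 and 3. ∎

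## 4 Conclusion

The square-root term of the distribution-free bound is attained only through dependence between the voters. For independent voters its complexity is $\ln|\mathcal H|/\theta$, and about $\ln|\mathcal H|/\theta^2$ latent classes are needed to restore the quadratic dependence on the margin.

Our proof does not cover product-distributed predictions $(h(x))_h$ with arbitrary labels, since the vote vector may then have large order. We also leave open whether the exponent $2r/(r+1)$ in Theorem 3 is optimal.

## 5 Sums of Independent Votes

This section proves Lemma 6. Let $V$ be a $(w,\sigma)$-sum and put $F(x)=\Pr[V\le x]$. Let $\Phi$ and $\varphi$ be the distribution function and density of a standard Gaussian $G$. Define
$$q(\zeta)=\min\{x:F(x)\ge\Phi(\zeta)\},$$
so that $q(G)$ has the law of $V$.

**Lemma 9.** *For all $\zeta\le\zeta'$, we have $q(\zeta')-q(\zeta)\le5w+28\sigma(\zeta'-\zeta)$.*

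This is a quantile form of the local Chernoff inequalities of Devroye and Lugosi [DL08] and Keller and Klein [KK19]. We follow the method of [KK19], without assuming symmetric summands.

*Proof.* Lemma 1.13 of [KK19] states that a sum $X$ of independent variables with ranges of length at most $w$ satisfies
$$\Pr[X>t_1]\Pr[X>t_3]\le\Pr[X>t_2]\Pr[X>t_1+t_3-t_2-w]\qquad(t_1\le t_2\le t_3).$$
Applying it to $-V$ and taking right limits gives
$$F(x)F(y+w)\le F(y)F(x+2w)\qquad(x\le y).\tag{8}$$

Suppose $0<F(x)\le1/2$. Put $L=\ln(1/F(x))$ and $\rho=F(x+2w)/F(x)$. Iterating (8) gives $F(x+lw)\le\rho^lF(x)$ for integers $l\ge0$. For an independent copy $V'$, Hoeffding's inequality gives
$$F(x)\big(1-F(x+lw)\big)\le\Pr[V'-V>lw]\le e^{-l^2w^2/\sigma^2}.$$
Take $l=\lceil(\sigma/w)\sqrt{3L}\rceil\le2(\sigma/w)\sqrt{3L}$. Then $F(x+lw)\ge1-e^{-2L}\ge3/4$, so $l\ln\rho\ge L-\ln(4/3)\ge L/2$. Thus $\ln\rho\ge w\sqrt L/(7\sigma)$, and
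$$\sqrt{\ln\frac1{F(x+2w)}}=\sqrt{L-\ln\rho}\le\sqrt{\ln\frac1{F(x)}}-\frac w{14\sigma}.\tag{9}$$

The function $\sqrt{\ln(1/\Phi(\zeta))}$ is 1-Lipschitz for $\zeta\le0$. This follows by differentiating and using $\varphi(\zeta)/\Phi(\zeta)\le|\zeta|+1$ and $\Phi(\zeta)\le\frac12e^{-\zeta^2/2}$.

Let $\zeta\le\zeta'\le0$ with $q(\zeta)<q(\zeta')$, and let $l\ge0$ be maximal with $q(\zeta)+2lw<q(\zeta')$. At the points $q(\zeta)+2iw$ with $0\le i\le l$, the value of $F$ lies in $[\Phi(\zeta),\Phi(\zeta'))$. Applying (9) $l$ times gives $lw/(14\sigma)\le\zeta'-\zeta$. Therefore
$$q(\zeta')-q(\zeta)\le2w+28\sigma(\zeta'-\zeta).\tag{10}$$

Let $q^+$ be the right-continuous version of $q$. The quantile function of $-V$ is $\zeta\mapsto-q^+(-\zeta)$, so $q^+$ satisfies (10) for $0\le\zeta\le\zeta'$. Moving the summands one at a time from their minima to their maxima shows that the support of $V$ has no gap longer than $w$. Hence $q\le q^+\le q+w$. Splitting $[\zeta,\zeta']$ at 0 if necessary proves the lemma. ∎

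*Proof of Lemma 6(a).* We use Maurey's Gaussian property $(\tau)$ [Mau91]: if bounded measurable functions satisfy $\alpha(\zeta)-\beta(\zeta')\le(\zeta-\zeta')^2/4$ for all $\zeta,\zeta'$, then $\mathbb Ee^{\alpha(G)}\,\mathbb Ee^{-\beta(G)}\le1$.

Since $(-y)_+\le(-y')_++(y'-y)_+$, the Cauchy–Schwarz inequality gives
$$g_{T'}(y)\le g_T(y')+\frac{(y'-y)_+^2}{T'-T}.$$
Take $y=x+5w+q(\zeta)$ and $y'=x+q(\zeta')$. By Lemma 9, $(y'-y)_+\le28\sigma|\zeta-\zeta'|$. As $3136=4\cdot28^2$, Maurey's inequality applies to $\alpha=\lambda g_{T'}(x+5w+q)$ and $\beta=\lambda g_T(x+q)$. Jensen's inequality $\mathbb Ee^{\alpha}\ge e^{\mathbb E\alpha}$ completes the proof. ∎

*Proof of Lemma 6(b).* Let $p=F(x)$ and $p'=F(x-s)$. We first show that
$$p-p'\ge\lambda p(1-p).\tag{11}$$
This is clear if $p'=0$ or $p=1$. Otherwise write $p=\Phi(\zeta)$ and $p'=\Phi(\zeta')$. Then $q(\zeta')\le x-s$ and $q^+(\zeta)\ge x$, so Lemma 9 gives $\zeta-\zeta'\ge s/(56\sigma)$.

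The derivative of $\ln(\Phi/(1-\Phi))$ is at least $\varphi(\zeta)/\Phi(-|\zeta|)\ge1/2$ at every $\zeta$. Hence $p'(1-p)\le(1-\lambda)p(1-p')$. Since $p-p'=p(1-p')-p'(1-p)$, this proves (11).

Finally, $e^t\le1+t+t^2$ for $t\le1$ gives
$$\mathbb Ee^{-\lambda\mathbf 1\{V\le x\}}\le e^{-\lambda p+\lambda^2p(1-p)}\le e^{-\lambda p'}.\qquad∎$$

## 6 Replacing the Light Blocks

*Proof of Lemma 7.* Fix $j\ge1$, a function $t$ of the latent variable, and a prefix $\phi\in\mathcal F_j$. For $j\ge2$ we only consider prefixes whose block $j$ is nonempty. The prefix determines $\lambda_j$, $\psi_{j-1}$ and $\psi_j$. Put
$$x_i=\phi_{\le j-1}(z_i)+t(\xi_i)-\varepsilon_j$$
and, with a fresh noise vector $u'$,
$$X(\phi,t)=\sum_{i=1}^n\Big(\mathbb E_{u'}\psi_{j-1}\big(x_i+\phi_j(z(\xi_i,u'))\big)-\psi_j\big(x_i+2\varepsilon_j+\phi_j(z_i)\big)\Big).$$

Condition on all $\xi_i$ and on the training votes in blocks $0,\dots,j-1$ of $\phi$. The $x_i$ are then fixed. The variables $\phi_j(z_i)$ are independent, with the laws of $\phi_j(z(\xi_i,u'))$. So (6) gives $\mathbb E_Se^{\lambda_jX(\phi,t)}\le1$.

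Define
$$W_j(u)=\sum_\phi\sum_{t\in\mathcal T_j(u)}\exp\big(\lambda_j(\phi)X(\phi,t)\big).$$
By Fubini's theorem and Markov's inequality, with probability at least $1-2^{-j-1}\delta$ over the sample,
$$\ln\mathbb E_uW_j(u)\le\ln|\mathcal F_j|+2^jQ+\ln(2^{j+1}/\delta)\lesssim k_jd.\tag{12}$$
With probability at least $1-\delta/2$, this holds for all $j\ge1$.

Fix such a sample and any rounded $f$. For each $u$, choose $t_u\in\mathcal T_j(u)$ within $\varepsilon_j$ of $\xi\mapsto f_{>j}(z(\xi,u))$. For $\phi=f_{\le j}$ and $t=t_u$, the number
$$y_i=f_{\le j-1}(z_i)+f_{>j}(z(\xi_i,u))$$
lies in $[x_i,x_i+2\varepsilon_j]$. The losses are nonincreasing, so
$$X(f_{\le j},t_u)\ge\sum_i\Big(\mathbb E_{u'}\psi_{j-1}\big(y_i+f_j(z(\xi_i,u'))\big)-\psi_j\big(y_i+f_j(z_i)\big)\Big).$$
The functions $f_j$ and $f_{>j}$ use disjoint coordinates of the noise. The right side therefore has expectation $A_{j-1}(f)-A_j(f)$ over $u$. The left side is at most $\lambda_j^{-1}\ln W_j(u)$. Jensen's inequality and (12) finish the proof. ∎

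## 7 The Heavy Block

*Proof of Lemma 8.* Under (i), use the cover $\mathcal T(u)=\mathcal T_0(u)$. Under (ii), use $\mathcal T(u)=\Gamma^m$, where $\Gamma=\varepsilon\mathbb Z\cap[-1,1]$. Both are $\varepsilon$-covers of $\mathcal G(u)$.

For $\phi\in\mathcal F_0$ and $t\in\mathcal T(u)$, let $\mu(\phi,t)$ be the probability of the event $\phi(z)+t(\xi)\le2\varepsilon$. Let $\nu(\phi,t)$ be the number of training points in this event. Put
$$Y(u)=\max_{\phi,t}\Big(\sqrt{n\mu(\phi,t)}-\sqrt{\nu(\phi,t)}\Big)_+^2.$$

Given $f$, choose $t_u\in\mathcal T(u)$ within $\varepsilon$ of $\xi\mapsto f_{>0}(z(\xi,u))$. The head and tail of $f$ are independent given $\xi$, so
$$\Pr[f(z)\le\varepsilon]\le\mathbb E_u\,\mu(f_0,t_u).$$
The definition of $\psi_0$ gives $\mathbb E_u\,\nu(f_0,t_u)\le A_0(f)$. By the triangle inequality in $L^2(u)$, it now suffices to show that $\mathbb E_uY(u)\lesssim\kappa$ with probability at least $1-\delta/2$.

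**Case (i).** For each pair $(\phi,t)$, the Chernoff bound gives $\Pr[n\mu-\nu>\sqrt{2n\mu y}]\le e^{-y}$. Each term in the maximum therefore exceeds $2y$ with probability at most $e^{-y}$. Hence $\mathbb E_Se^{Y(u)/4}\le2|\mathcal F_0|e^Q$ for every $u$. By Markov's and Jensen's inequalities, with probability at least $1-\delta/2$,
$$\mathbb E_uY(u)\le4\ln\big(4|\mathcal F_0|e^Q/\delta\big)\lesssim\kappa.$$

**Case (ii).** A union bound over $\Gamma^m$ would lose a logarithm, so we use a maximal inequality within each latent class. Fix $\phi$ and $\eta\in(0,1]$, and for the moment let the sample size be Poisson with mean $n$.

For a latent value $k$ and $b\in\Gamma$, let $\mu_{k,b}$ and $\nu_{k,b}$ be the probability and the sample count of the event $\{\xi=k,\ \phi(z)+b\le2\varepsilon\}$. As $b$ decreases these events grow, and
$$\exp\big((1-e^{-\eta})n\mu_{k,b}-\eta\nu_{k,b}\big)$$
is a martingale of mean one. Since $1-e^{-\eta}\ge\eta(1-\eta)$, Doob's maximal inequality shows that
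$$Z_k=\eta\max_{b\in\Gamma}\big((1-\eta)n\mu_{k,b}-\nu_{k,b}\big)$$
satisfies $\Pr[Z_k>y]\le e^{-y}$. Thus $\mathbb Ee^{Z_k/2}\le2$. The $Z_k$ are independent, so $\Pr[\sum_kZ_k>2m+2y]\le e^{-y}$.

Removing sample points can only increase $\sum_kZ_k$, and a Poisson variable of mean $n$ is at most $n$ with probability at least $1/2$. For exactly $n$ points, the failure probability is therefore at most $2e^{-y}$.

Take $y=\ln(4|\mathcal F_0|m^2|\Gamma|/\delta)$ and $\kappa'=2m+2y\lesssim\kappa$. Outside the failure event,
$$n\mu(\phi,t)-\nu(\phi,t)\le\eta n\mu(\phi,t)+\kappa'/\eta\qquad\text{for all }t\in\Gamma^m.\tag{13}$$
We take a union bound over all $\phi$ and all $\eta=\min\{1,\sqrt{\kappa'/(n\bar\mu)}\}$, where $\bar\mu$ ranges over the positive numbers $l\mu_{k,b}$ with $l\in\{1,\dots,m\}$. There are at most $m^2|\Gamma|$ such values for each $\phi$, so the total failure probability is at most $\delta/2$.

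Any $\mu=\mu(\phi,t)>0$ is a sum of $m$ terms $\mu_{k,b}$. Taking a multiple of the largest term gives an admissible $\bar\mu\in[\mu,2\mu]$. If the corresponding $\eta$ equals 1, then $n\mu\le\kappa'$. Otherwise (13) gives $n\mu-\nu\le3\sqrt{\kappa'n\mu}$. Hence $Y(u)\le9\kappa'$ for all $u$. ∎

## 8 Lower Bound

This section proves Theorem 2. Its constant $c$ is chosen last, and the implicit constants below do not depend on it. "With high probability" means with probability tending to 1 as $c\to0$, uniformly over the allowed parameters.

We use two standard facts. The first is the reverse Chernoff bound [KY15]: if $0<p,\eta\le1/2$ and $\eta^2np\ge3$, then
$$\Pr[\operatorname{Bin}(n,p)\le(1-\eta)np]\ge e^{-9\eta^2np}.\tag{14}$$
The second is that multinomial counts, and the entries of independent uniformly permuted vectors, are negatively associated [JP83]. Increasing functions of disjoint sets of such variables therefore have nonpositive covariance, and so do decreasing ones.

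### Fitting a Few Points

Put $N'=N-4$, $\gamma=100\theta$ and $b_0=d/(10\gamma^2)=10^{-5}\Lambda$.

**Lemma 10.** *Let $z_1,\dots,z_r$ be independent and uniform in $\{-1,+1\}^{N'}$, with $r\le\exp(N^{1/10})$. Fix $B\subseteq\{1,\dots,r\}$ with $|B|\le b_0$. With high probability, some probability vector $a$ has $\langle a,z_i\rangle\ge\gamma/2$ for $i\in B$ and $|\langle a,z_i\rangle|\le\gamma/8$ for $i\notin B$. By symmetry, the same holds with $\langle a,z_i\rangle\le-\gamma/2$ on $B$.*

*Proof.* Let $a_h$ be proportional to $\omega_h=\prod_{i\in B}(1+\gamma z_{ih})$. We have $\mathbb E\omega_h=1$, $\mathbb E\omega_hz_{ih}=\gamma$ for $i\in B$, and $\mathbb E\omega_h^2\le N^{1/10}$.

Consider the averages over $h$ of $\omega_h$ and of $\omega_hz_{ih}$ for $i\in B$. By Chebyshev's inequality, each is within $\gamma/4$ of its mean except with probability $O(N^{-7/10})$. Since $|B|\le N^{1/5}\ln N$, this holds for all of them with high probability, which gives the claim on $B$.

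By Markov's inequality, with high probability we also have $\sum_h\omega_h^2\le N^{6/5}$, so $\|a\|_2^2\lesssim N^{-4/5}$. The vectors outside $B$ are independent of $a$. By Hoeffding's inequality, the claim fails for one of them with probability at most $2r\exp(-\Omega(N^{3/5}))$. ∎

### The Four Instances

Let $\mathcal X=\{-1,+1\}^N$, let the label always be $+1$, and let $\mathcal H$ consist of the coordinates. Four voters are special. The voter $h_+$ is always right and $h_-$ is always wrong. The voters $h_0$ and $h_1$ err independently of everything else. The other $N'$ voters are called ordinary.

Let $h_1$ err with probability $\beta$, and call this event the *gate*. We use classifiers of the form
$$f=\tfrac13(h_1+h_++f').$$
Their margin is at least $1/3$ outside the gate and equals $f'/3$ inside it.

Put $R=\Lambda\ln(1+m^*/\Lambda)$. Up to a constant factor, the gap claimed in Theorem 2 is
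$$\Delta=\max\left\{\frac\Lambda n,\ \frac Rn,\ \sqrt{\frac{\tau R}n},\ \sqrt{\frac{\tau d}{\theta n}}\right\}.$$
We choose the instance according to which term is largest. For the first two terms, we initially construct a classifier with $\mathcal L_S^{2\theta}(f)=0$ and $\mathcal L_{\mathcal D}(f)\gtrsim\Delta$. We add the loss $\tau$ at the end.

**The term $\Lambda/n$.** Let the ordinary voters be independent fair coins, and let $\beta=b_0/(2n)$. With high probability, at most $b_0$ training points lie in the gate. Lemma 10 then gives a vote $f'$ of ordinary voters with margin at least $50\theta$ on all of them, so $\mathcal L_S^{2\theta}(f)=0$. On a fresh point $f'$ is symmetric about zero. Hence $\mathcal L_{\mathcal D}(f)\ge\beta/2\gtrsim\Lambda/n$.

**The terms $R/n$ and $\sqrt{\tau R/n}$.** As in [GKL+19, GKL20], we make the classifier err on undersampled points. In both cases $R\ge d/\theta$, and in the second case also $\tau n\ge R$. Put
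$$s_0=\lceil e^{54}\rceil,\qquad s=\max\Big\{s_0,\big\lceil\sqrt{m^*/\Lambda}\,\big\rceil\Big\},\qquad b=\Big\lfloor\frac{\min\{m^*,\Lambda\}}{2s_0}\Big\rfloor,\qquad r=bs.$$
Since $m^*\ge R\ge d/\theta$, we have $b\to\infty$ as $c\to0$. The definitions also give $b\le b_0$, $r\le m^*$ and $R\lesssim b\ln s\le R$. Since $m^*\le\min\{n,\Lambda/\tau\}$, both $sR/n$ and $s\tau$ tend to 0 with $c$.

Let the latent class be uniform in $\{1,\dots,r\}$. In class $i$, the ordinary votes equal a fixed vector $z_i$. This distribution has order at most $r\le m$. Call the part of the gate lying in class $i$ *bin $i$*, and take $\beta=rp$, so that each bin has probability $p$.

- For the term $R/n$, let $p=\ln(s)/(4n)$, and call a bin light if it is empty. This has probability $(1-p)^n\ge s^{-1/2}$.
- For the term $\sqrt{\tau R/n}$, let $\eta\in(0,1/2]$ solve $\eta^2/(1-\eta)=b\ln(s)/(18\tau n)$, and let $p=\tau/((1-\eta)b)$. Call a bin light if it holds at most $\tau n/b$ points. Since $\eta^2np=\ln(s)/18\ge3$, this has probability at least $s^{-1/2}$ by (14).

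In both cases $\beta\le\max\{sR/n,2s\tau\}\le1/2$, so these choices are valid. The expected number of light bins is at least $2b$, and its variance is at most its mean. With high probability, there is thus a set $B$ of $b$ light bins.

Now draw $z_1,\dots,z_r$ uniformly at random. They are independent of $B$, so with high probability Lemma 10 gives a vector $a$ with margins at most $-\gamma/2$ on $B$. The vote
$$f'=\frac\gamma4h_++\Big(1-\frac\gamma4\Big)\sum_ha_hh$$
is negative on the classes in $B$ and at least $\gamma/8>6\theta$ on all others. By averaging, some fixed choice of $z_1,\dots,z_r$ works with high probability over the sample.

The resulting $f$ has error $bp$, and its margin is at most $2\theta$ only on the bins in $B$. In the first case, $\mathcal L_S^{2\theta}(f)=0$ and $bp\gtrsim R/n$. In the second, $\mathcal L_S^\theta(f)\le\tau$ and $bp-\tau\ge\eta\tau\gtrsim\sqrt{\tau R/n}$.

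**The term $\sqrt{\tau d/(\theta n)}$.** This term is at least $\Lambda/n$, so $\tau n\ge d/\theta$. Let the ordinary voters be independent fair coins. Let $k$ be the largest odd integer strictly below $1/(3\theta)$, and put
$$U=\sqrt{kd\tau n}\le\tau n,\qquad\beta=2\tau+\frac U{10n}.$$
By Chebyshev's inequality, with high probability the number $n'$ of training points in the gate lies in $[\tau n,\beta n+U/10]$. Condition on which points these are, and put $\eta=\sqrt{d/(9n')}$. Then $k\eta^2\le1/27$.

By (14), each ordinary voter makes at most $(1-\eta)n'/2$ mistakes on these points with probability at least $N^{-1/2}$. Since $k\le N^{1/10}$, with high probability at least $k$ voters do so. Condition on all mistake counts, and let $f'$ be the average of the first $k$ such voters.

Their columns of votes are independent and uniformly permuted. At each point, the $k$ votes are therefore independent with means at least $\eta$. For votes with a common mean $x\in[0,\eta]$, the probability of a correct majority has derivative
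$$\frac k{2^k}\binom{k-1}{(k-1)/2}(1-x^2)^{(k-1)/2}\ge\frac{\sqrt k}3.$$
So $f'$ makes at most $n'/2-\sqrt{kdn'}/9$ mistakes in the gate in expectation. By negative association, the variance of this count is at most $n'/4$. With high probability, the count is at most $n'/2-U/10\le\tau n$.

Every correctly classified point has margin at least $1/(3k)>\theta$ under $f$. Hence $\mathcal L_S^\theta(f)\le\tau$, while
$$\mathcal L_{\mathcal D}(f)=\frac\beta2=\tau+\frac U{20n},\qquad\frac Un\gtrsim\sqrt{\frac{\tau d}{\theta n}}.$$

### Adding Margin Loss

It remains to complete the first two cases. There, with high probability, some $f$ not using $h_0$ has $\mathcal L_S^{2\theta}(f)=0$ and $\mathcal L_{\mathcal D}(f)\ge\Delta'$, for a fixed $\Delta'\asymp\Delta$. If $\tau\le\Delta'/2$, we are done.

Otherwise let $h_0$ err with probability $\tau_0=\tau-\Delta'/4$, and put
$$\tilde f=\tfrac12f+\tfrac14(h_0+h_-).$$
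Its margin is $f/2$ where $h_0$ is right, and is nonpositive elsewhere. Thus $\mathcal L_S^\theta(\tilde f)$ is the training error of $h_0$. Since $\Delta^2\ge\tau d/(\theta n)$, this exceeds $\tau$ with probability at most $16\tau/(n\Delta'^2)\lesssim\theta/d$. Finally,
$$\mathcal L_{\mathcal D}(\tilde f)\ge\tau_0+(1-\tau_0)\Delta'\ge\tau+\Delta'/4.$$
Taking $c$ small enough proves Theorem 2. ∎

## A Additional Proofs

*Proof of Claim 5.* Fix $u$ and $j$. Let $\chi_1,\dots,\chi_{2N}$ be the functions $\xi\mapsto\pm z_h(\xi,u)$. Every member of $\mathcal G(u)$ has the form $\langle a,\chi(\cdot)\rangle$ for a probability vector $a$. Each cover below is an explicit finite list, and so is measurable in $u$.

**Finitely many latent values.** We use the mistake-bound argument of Zhang [Zha02]. Start with the uniform probability vector $b$. While some latent value $\xi$ and sign $s$ satisfy $s\langle a-b,\chi(\xi)\rangle>\varepsilon_j$, multiply each $b_l$ by $e^{\varepsilon_js\chi_l(\xi)}$ and normalize.

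By Hoeffding's lemma, each update lowers $\operatorname{KL}(a\|b)$ by at least $\varepsilon_j^2/2$. Initially this divergence is at most $\ln(2N)$. There are therefore at most $2^j\ell$ updates, where $\ell=\lceil2\ln(2N)/\varepsilon^2\rceil\asymp\Lambda$.

The final $b$ depends only on the multiset of pairs $(\xi,s)$ used. This multiset is a union of $2^j$ multisets of size at most $\ell$, so we may take $Q=\ln\binom{2m+\ell}{\ell}$. For $m\ge\Lambda$,
$$Q\le\ell\ln\big(e(1+2m/\ell)\big)\lesssim\Lambda\ln(1+m/\Lambda).$$
For $m\le\Lambda$,
$$Q\le2m\ln\big(e(1+\ell/(2m))\big)\lesssim\sqrt{m\Lambda}.$$

**One monotone factor.** The nondecreasing functions $\chi_l$ form a chain under the pointwise order, and so do the remaining, nonincreasing ones. Lay out intervals of lengths $a_l$ along $[0,1)$, one chain after the other. For each $\xi$, the indices with $\chi_l(\xi)=1$ then occupy at most two intervals.

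Select the indices at positions $0,1/k,\dots,(k-1)/k$. The average of the selected functions is within $4/k$ of $\langle a,\chi(\xi)\rangle$ for every $\xi$. With $k=\lceil4/\varepsilon_j\rceil$, the at most $(2N)^k$ such averages form a cover. This gives $Q\lesssim d/\theta$.

**Threshold models with $r\ge2$ factors.** Any $k$ of the functions $\chi_l$ take $O_r(k^r)$ joint values, by counting the faces of a hyperplane arrangement in $\mathbb R^r$. Thus the sets $\{l:\chi_l(\xi)=1\}$ have shatter function $O_r(k^r)$.

For such a set system, Matoušek's theorem [Mat95] gives a multiset of $O_r(\rho^{-2r/(r+1)})$ indices whose frequencies approximate the $a$-measure of every set within $\rho$. Nonuniform $a$ is handled by rational approximation and duplication of indices. Taking $\rho=\varepsilon_j/2$ and counting the possible averages gives $Q\le c_rd\,\theta^{-2r/(r+1)}$. ∎
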